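\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[left=1.4cm,right=1.4cm,top=1.4cm,bottom=1.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}

\begin{document}
\title{Secure Delivery Is Asymptotically Free in Multi-Access Coded Caching with Large Caches, for Every Access Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much rate is lost when the broadcast in a multi-access coded caching network must be perfectly secret from an external wiretapper. The caches have equal size $M$ and the files may be arbitrarily long. The access topology and the numbers of users, caches and files are arbitrary, and coded placement and nonlinear schemes are allowed. Let $M_0$ be the memory threshold for secure delivery to be possible. For every $M>M_0$, the optimal secure worst-case rate is shown to be at most $1+85\xi+280\xi^2$ times the optimal insecure rate at the same memory, where $\xi=\sqrt{MM_0}/(M-M_0)$. The ratio of the two optima therefore tends to one as $M/M_0$ grows, uniformly over all networks. No bound valid for all networks can be smaller than $M/(M-M_0)$. For cyclic wrap-around networks, including dedicated caches, $M_0\leq 1$ and the ratio is $1+O(M^{-1/2})$. The proof converts an arbitrary insecure scheme into a secure one, and does not require the optimal trade-off to be known.
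\end{abstract}

\section{Introduction}
In coded caching \cite{MaN}, a server fills caches before the demands are known, and later uses the cached content as side information for coded broadcasts. In the multi-access version \cite{HKD}, a user reads several caches and a cache serves several users. Most work concerns the cyclic wrap-around network, in which each of $K$ users reads $L$ consecutive caches out of $K$ \cite{HKD,ReK,WWCC}. Combinatorial topologies \cite{BrE} and arbitrary topologies \cite{YWC} have also been studied. For cyclic networks with at least as many files as users, the optimal rate under uncoded placement is now known within a factor of two \cite{WWCC}. With unrestricted placement, the exact optimum is unknown in general, even for $L=1$.

Secure delivery was introduced by Sengupta, Tandon and Clancy \cite{STC} for dedicated caches. They protect every multicast message of \cite{MaN} with a one-time pad and observe that the cost is negligible in large systems. Their scheme is within a factor of 17 of the secure optimum for most parameters. This model is studied further in \cite{BATV,YaT}. Namboodiri and Rajan \cite{NaR} extended it to cyclic multi-access networks, where the keys have to be spread over shared caches. For $L\geq K/2$ and $N\geq 2K$ files, they bound the ratio of their secure rate to the insecure rate of \cite{ReK} by 3, which gives a gap of 6 under uncoded file placement. They too find that the keys take up little memory when the library is large. Secure schemes have also been designed for the combinatorial topology \cite{ChR} and for combination networks \cite{ZeY}. The lifting method of \cite{FLLK} concerns a different requirement, in which files are hidden from the users who do not request them.

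The evidence that secure delivery is cheap thus comes from comparing particular schemes on particular topologies. It leaves open whether the \emph{best} insecure scheme can be secured cheaply. Such a scheme need not consist of multicast messages with fixed sets of recipients, and every user may need the whole broadcast. One can always give all the users a common key as long as the broadcast, as in secure index coding \cite{MAG}. But this key may be much larger than a cache. For $L=1$, $N=K$ and $1\leq M\ll\sqrt N$, the rate is of order $N/M\gg M$ \cite{MaN}.

In this paper, we compare the two optimal trade-offs directly. The contributions are the following. They hold for every access topology and every number of files, with equal cache sizes and no limit on the file length.
\begin{itemize}
\item At any memory $M$ above the feasibility threshold $M_0$, the ratio of the optimal secure rate to the optimal insecure rate is bounded by a function of $M_0/M$ alone. This function tends to one as $M_0/M\to0$ (Section \ref{Results}, Theorem \ref{Thm:Main}).
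\item For any $m>0$, every insecure scheme can be made perfectly secure with $(1+m)M_0$ extra memory and a factor $1+1/m$ in rate (Theorem \ref{Thm:Additive}).
\item The threshold $M_0$ is identified as the optimal link load of a relay network, and is computed when $N\geq K$ (Proposition \ref{Prop:Threshold}). It is also shown that the ratio of the rates cannot be bounded by a constant near $M_0$ (Proposition \ref{Prop:Lower}).
\end{itemize}

\subsection{Notations}
We write $[n]=\{1,\ldots,n\}$, and $\oplus$ denotes bitwise XOR. Logarithms are to base 2. The \emph{size} of a string is its length divided by $F$. The network and all real parameters are fixed while $F\to\infty$ through suitably divisible integers. Terms $o(1)$ in sizes, including those due to rounding, are suppressed.

\section{Preliminaries}
\subsection{Fractional Matchings}
Let $\mathcal{L}_k$, $k\in\mathcal{U}$, be a finite family of finite sets, and write $\mathcal{L}(S)=\bigcup_{k\in S}\mathcal{L}_k$. We use the fractional form of Hall's theorem. If $|S|\leq\Delta|\mathcal{L}(S)|$ for all $S\subseteq\mathcal{U}$, then there are numbers $b_{kj}\geq0$, zero unless $j\in\mathcal{L}_k$, such that
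\begin{equation}
\label{Hall}
\sum_j b_{kj}=1\ \ \forall k,\qquad \sum_k b_{kj}\leq\Delta\ \ \forall j.
\end{equation}

\subsection{Independent Messages in a Dense Set}
The next lemma will let us freeze a short function of the files at a small loss in file size. Similar binning arguments are used for network coding with co-located sources \cite{LaE}.

\begin{lem}
\label{Lem:Dense}
Let $\mathcal{F}\subseteq(\mathbb{F}_2^F)^p$ have at least $2^{(p-y)F}$ elements. There are integers $0\leq\ell_i\leq F$ with $\sum_i\ell_i\geq(p-y)F-O(\log F)$, and maps $h_i:\mathbb{F}_2^F\to\mathbb{F}_2^{\ell_i}$, such that $(h_1(w_1),\ldots,h_p(w_p))$ takes every possible value as $\mathbf{w}$ ranges over $\mathcal{F}$. The implied constant depends only on $p$.
\end{lem}
\begin{IEEEproof}
Put $\mathcal{F}_p=\mathcal{F}$. For $i=p,\ldots,1$, classify the length-$(i-1)$ prefixes of the elements of $\mathcal{F}_i$ by $\lfloor\log\nu\rfloor$, where $\nu$ is the number of extensions of the prefix in $\mathcal{F}_i$. There are at most $F+1$ classes. Let $\mathcal{F}_{i-1}$ be the class with the most extensions in total, and let $\kappa_i$ be its value of $\lfloor\log\nu\rfloor$. Every prefix in $\mathcal{F}_{i-1}$ has at least $2^{\kappa_i}$ extensions, and $|\mathcal{F}_i|\leq(F+1)2^{\kappa_i+1}|\mathcal{F}_{i-1}|$. Since $|\mathcal{F}_0|=1$,
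\begin{equation*}
\sum_i\kappa_i\geq(p-y)F-p\log(2F+2).
\end{equation*}
Put $\ell_i=\max\{0,\kappa_i-\lceil\log(pF)\rceil\}$ and choose $h_i$ uniformly at random. It misses a given value on the extensions of a given prefix in $\mathcal{F}_{i-1}$ with probability at most $e^{-pF}$. There are at most $2^{pF}$ such pairs, so some $h_i$ misses none. Any prescribed values are now attained by choosing $w_1,\ldots,w_p$ in turn.
\end{IEEEproof}

\subsection{Secure Multicast of Function Values}
The following is the scheme of \cite{STC}, with subfiles replaced by function values as in coded distributed computing \cite{LMYA}.

\begin{lem}
\label{Lem:Multicast}
Let $s,\Delta,m>0$. A server fills $P$ storage nodes. It holds a batch of strings of size $s$, whose number is a multiple of $P!$. Afterwards, functions $\tau_1,\ldots,\tau_P$ with values of size $\Delta$ are announced. Storage $(1+m)\Delta$ in each node and a broadcast of size $s/m$, both per string, suffice for $\tau_j(\sigma)$ to be recoverable from node $j$ and the broadcast, for all $j$ and all strings $\sigma$. The whole broadcast is encrypted by a fresh one-time pad.
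\end{lem}
\begin{IEEEproof}
Let $t=\min\{P,\lfloor Pm\Delta/s\rfloor\}$. Treat $\binom{P}{t}$ strings at a time, indexed as $\sigma^T$ by the $t$-subsets $T$ of $[P]$. For each $(t+1)$-subset $V$, generate an independent uniform key $\mathbb{K}_V$ of size $\Delta$. Node $j$ stores $\sigma^T$ for $T\ni j$ and $\mathbb{K}_V$ for $V\ni j$. For every $V$, the server sends
\begin{equation*}
\mathbb{K}_V\oplus\bigoplus_{j\in V}\tau_j\big(\sigma^{V\setminus\{j\}}\big).
\end{equation*}
Each node $j\in V$ can cancel all the terms except its own. Per string, the storage is $st/P+\Delta(1-t/P)\leq(1+m)\Delta$, and the broadcast has size $\Delta(P-t)/(t+1)\leq s/m$.
\end{IEEEproof}

\section{System Model}
A server holds $N$ independent files $\mathbf{W}=(W_1,\ldots,W_N)$, each uniform on $\mathbb{F}_2^F$, and has private randomness. It is connected to $K$ users by an error-free broadcast link. There are $C$ caches, and user $k$ reads those in an arbitrary nonempty set $\mathcal{L}_k\subseteq[C]$. The $(K,L,N)$ cyclic network of \cite{NaR} has $C=K$ and $\mathcal{L}_k=\{k,\ldots,k+L-1\}$ modulo $K$.

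In the \textit{placement phase}, the server stores a string $Z_j$ of $\lfloor MF\rfloor$ bits in cache $j$. In the \textit{delivery phase}, a demand vector $\mathbf{d}\in[N]^K$ is announced, and the server broadcasts a string $X^{\mathbf{d}}$ of $\lfloor RF\rfloor$ bits. These strings are arbitrary functions of the files and the randomness. For every $\mathbf{d}$, we require
\begin{equation}
\label{Decodability}
\text{[Decodability]}\quad H(W_{d_k}|Z_{\mathcal{L}_k},X^{\mathbf{d}})=0\quad\forall k\in[K].
\end{equation}
The scheme is secure if, for every $\mathbf{d}$, it also satisfies
\begin{equation}
\label{Security}
\text{[Security Condition]}\quad I(X^{\mathbf{d}};\mathbf{W})=0.
\end{equation}
A scheme that is only required to satisfy \eqref{Decodability} is called insecure. We take insecure schemes to be deterministic, since their randomness can be fixed.

A pair $(M,R)$ is (securely) achievable if, for every $\epsilon>0$, some (secure) scheme has memory at most $M+\epsilon$ and rate at most $R+\epsilon$. Both regions are closed. The least achievable and least securely achievable rates at memory $M$ are denoted by $R^*(M)$ and $R_s^*(M)$, with $R_s^*(M)=\infty$ if there is none. The \emph{feasibility threshold} is
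\begin{equation*}
M_0=\inf\{M:R_s^*(M)<\infty\}.
\end{equation*}

Allowing a vanishing error probability would not lower $R^*(M)$. Suppose a scheme is correct for all demands on a set containing half of the libraries. Then $NF+1$ random translates of this set cover all libraries with positive probability. The server can translate the library into the set and store the index of the translate in every cache.

We need one auxiliary notion. Let $\lambda:\mathcal{U}\to[n]$ be a labelling of a set $\mathcal{U}$ of users. A \emph{relay code} of load $\Delta$ for $\lambda$ maps $n$ messages of size 1 to strings $\tau_1,\ldots,\tau_C$ of size $\Delta$, such that every $k\in\mathcal{U}$ recovers message $\lambda(k)$ from $(\tau_j)_{j\in\mathcal{L}_k}$, for all values of the messages. In other words, the caches are filled after the demands are known and nothing is broadcast. By repetition, such a code carries messages of any size $c$ with load $c\Delta$.

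\section{Main Results}
\label{Results}
The main result compares the two optimal rates at the same memory.

\begin{thm}
\label{Thm:Main}
For every multi-access network, every $N$ and every $M>M_0$,
\begin{equation}
\label{MainBound}
R^*(M)\leq R_s^*(M)\leq\left(1+85\xi+280\xi^2\right)R^*(M),
\end{equation}
where $\xi=\dfrac{\sqrt{MM_0}}{M-M_0}$.
\end{thm}

The first inequality is immediate, and the scheme giving the second is presented in Section \ref{SameMemory}. The factor in \eqref{MainBound} depends only on $M_0/M$. For $M\geq2M_0$ it is $1+O(\sqrt{M_0/M})$ with an absolute constant. In that range, any constant-factor characterization of $R^*(M)$ is also one of $R_s^*(M)$. The bound has no additive term, so it remains informative where $R^*(M)$ falls steeply to zero.

The constants are much smaller if a little extra memory is allowed.

\begin{thm}
\label{Thm:Additive}
For every multi-access network, every $N$, every $M\geq0$ and every $m>0$,
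\begin{equation*}
R_s^*\big(M+(1+m)M_0\big)\leq\left(1+\frac1m\right)R^*(M).
\end{equation*}
\end{thm}

This scheme is presented in Section \ref{ExtraMemory}. Both schemes rest on the idea in the following example.

\begin{exmp}
For the $(3,2,N)$ cyclic network, the insecure scheme considered in \cite{NaR} splits each file into three subfiles and sends $W_{d_1,3}\oplus W_{d_2,1}\oplus W_{d_3,2}$. Before placement, add one uniform seed $\sigma$ of size $1/3$ to the first subfile of every file. Now run the insecure scheme, unchanged, on the masked files. Its broadcast is
\begin{equation*}
W_{d_1,3}\oplus W_{d_2,1}\oplus W_{d_3,2}\oplus\sigma,
\end{equation*}
which is secure. Each user decodes a masked file and needs only the mask of that file. We will show that essentially the same can be done for every scheme, with a seed as long as the broadcast. However long the seed is, a user needs at most one file's worth of information about it.
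\end{exmp}

Next, we describe the threshold.

\begin{prop}
\label{Prop:Threshold}
The threshold $M_0$ is the infimum of the numbers $\Delta$ such that every labelling $\mathbf{d}:[K]\to[N]$ has a relay code of load $\Delta$. Moreover,
\begin{equation}
\label{Basic}
R_s^*(M)\leq\frac{NM_0}{M-M_0}\quad\text{for }M>M_0,
\end{equation}
and, with $S$ ranging over nonempty sets of users,
\begin{equation}
\label{Density}
\max_{|S|\leq N}\frac{|S|}{|\mathcal{L}(S)|}\leq M_0\leq\max_{S}\frac{|S|}{|\mathcal{L}(S)|}.
\end{equation}
The two bounds in \eqref{Density} coincide when $N\geq K$.
\end{prop}
\begin{IEEEproof}
Take a secure scheme with memory $M$, a demand $\mathbf{d}$, and a value $x$ of $X^{\mathbf{d}}$ that has positive probability. By \eqref{Security}, every library $\mathbf{w}$ produces $x$ for some outcome of the server's randomness. Let $\tau_j(\mathbf{w})$ be the content of cache $j$ in one such outcome. The users' decoders, with $x$ fixed, make this a relay code of load $M$.

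Conversely, suppose every demand has a relay code of load $\Delta$. Apply Lemma \ref{Lem:Multicast} with the caches as nodes and with segments of the library as strings, so that $s=N$. This securely achieves $((1+m)\Delta,N/m)$ for every $m>0$. The first statement and \eqref{Basic} follow.

If the users in $S$ request distinct files, then $|\mathcal{L}(S)|$ strings of size $\Delta$ determine $|S|$ messages. This gives the lower bound in \eqref{Density}. For the upper bound, route a fraction $b_{kj}$ of user $k$'s message through cache $j$, with $b_{kj}$ as in \eqref{Hall}.
\end{IEEEproof}

\begin{exmp}
In a cyclic network $|\mathcal{L}(S)|\geq|S|$, so $M_0\leq1$. Equality holds for $N\geq K$, as shown in \cite{NaR}. Since $\xi$ increases with $M_0$, for all $K,L,N$ and $M>1$ we get
\begin{equation*}
R_s^*(M)\leq\left(1+\frac{85\sqrt M}{M-1}+\frac{280M}{(M-1)^2}\right)R^*(M).
\end{equation*}
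Theorem \ref{Thm:Additive} gives, for instance, $R_s^*(M+2)\leq2R^*(M)$ and $R_s^*(M+11)\leq1.1R^*(M)$ for all $M\geq0$. In the combinatorial topology there is one user for each $r$-subset of the caches. For $N\geq K$, \eqref{Density} gives $M_0=\binom{C}{r}/C$, in agreement with the bound in \cite{ChR}.
\end{exmp}

Finally, the dependence on $M_0/M$ in Theorem \ref{Thm:Main} cannot be removed.

\begin{prop}
\label{Prop:Lower}
For every $\eta\in(0,1)$, the supremum of $R_s^*(M)/R^*(M)$ over all networks with $M_0/M=\eta$ and $R^*(M)>0$ is at least $1/(1-\eta)$.
\end{prop}

The proof is given in Appendix \ref{appC}.

\section{Secure Multi-Access Coded Caching Scheme}
\label{Scheme}
Fix an insecure scheme with memory $M$ and rate $R>0$. By repetition, its file length can be made arbitrarily large. We prove the two theorems with $R$ in place of $R^*(M)$. This suffices, because $(M,R^*(M))$ is a limit of the parameters of such schemes and the secure region is closed.

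\subsection{Masking the Library}
\begin{lem}
\label{Lem:Mask}
Consider an insecure scheme with files of $f\leq F$ bits and broadcasts of $\lfloor RF\rfloor$ bits. Let $\sigma$ be a uniform seed, independent of the files, and let $\sigma_1,\ldots,\sigma_N$ be its restrictions to fixed sets of bit positions. Suppose that, for every $D\subseteq[N]$,
\begin{equation}
\label{Expansion}
(\sigma_i)_{i\in D}\text{ covers at least }\min\{|D|,R\}F\text{ bits of }\sigma.
\end{equation}
For large $F$, there are maps $G_1,\ldots,G_N$ into $\mathbb{F}_2^f$ with the following property. When the scheme is run on the masked files
\begin{equation*}
\widetilde W_i=W_i\oplus G_i(\sigma_i),
\end{equation*}
the server can re-encode its broadcast, using a fresh key of $o(F)$ bits, as a string $Y^{\mathbf{d}}$ of at most $RF+o(F)$ bits such that
\begin{itemize}
\item $Y^{\mathbf{d}}$ and the key determine the original broadcast;
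\item for every $\mathbf{d}$ and every value of $\mathbf{W}$, the string $Y^{\mathbf{d}}$ is exactly uniform.
\end{itemize}
\end{lem}

The proof is given in Appendix \ref{appA}. The short key is stored in every cache at no cost in size. It remains to give user $k$ the mask $G_{d_k}(\sigma_{d_k})$ securely. We use Lemma \ref{Lem:Multicast} for this. Accordingly, the files are cut into $C!\,K!$ segments, each handled with its own independent seed and short key. All sizes below are per segment.

\subsection{Scheme with Extra Memory (Theorem \ref{Thm:Additive})}
\label{ExtraMemory}
Fix $\Delta>M_0$. By Proposition \ref{Prop:Threshold}, every demand has a relay code of load $\Delta$.

\textit{a) Placement Phase:} Take a seed $\sigma$ of $\lceil RF\rceil$ bits and put $\sigma_i=\sigma$ for all $i$, so that \eqref{Expansion} holds. Run the insecure placement on the masked files. In addition, perform the placement of Lemma \ref{Lem:Multicast}, with the caches as nodes and the seeds as strings. The memory used is $M+(1+m)\Delta$.

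\textit{b) Delivery Phase:} The server sends $Y^{\mathbf{d}}$, from which user $k$ decodes $\widetilde W_{d_k}$. Let $\tau_j(\sigma)$ be the $j$th output of the relay code for $\mathbf{d}$, applied to the messages $G_1(\sigma),\ldots,G_N(\sigma)$. The server delivers these values by Lemma \ref{Lem:Multicast}, with a broadcast of size $R/m$. User $k$ obtains $\tau_j(\sigma)$ for all $j\in\mathcal{L}_k$, hence $G_{d_k}(\sigma)$, and hence $W_{d_k}$.

The rate is $(1+1/m)R$, and security is verified at the end of this section. Letting $\Delta\downarrow M_0$ gives Theorem \ref{Thm:Additive}.

\subsection{Scheme with the Same Memory (Theorem \ref{Thm:Main})}
\label{SameMemory}
Theorem \ref{Thm:Additive} does not imply Theorem \ref{Thm:Main}, since giving up $M_0$ files of data memory can multiply the rate by an unbounded factor. We therefore reduce the memory overhead to a fraction of order $(1+m)R/N$, and then remove it by memory sharing.

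The main step is to extract cheap relay codes from the insecure scheme itself. These serve all the users outside a small set that does not depend on the demands.

\begin{lem}
\label{Lem:Relay}
Suppose there is an insecure scheme with memory $M>M_0$ and rate $0<R\leq N$. Put
\begin{equation}
\label{np}
n=\lceil R\rceil,\qquad p=\lfloor6\max\{1,R\}\rfloor.
\end{equation}
There is a set $B$ of at most $2R$ users such that every labelling $\lambda:[K]\setminus B\to[n]$ has a relay code of load at most $7pM/N$.
\end{lem}

The proof is given in Appendix \ref{appB}. The next lemma makes room for the keys of the users in $B$.

\begin{lem}
\label{Lem:Evict}
Suppose there is an insecure scheme with memory $M$ and rate $R$. Let $0\leq v_j\leq M$ and $y=\sum_jv_j<N$. Then there is an insecure scheme for $N$ files of size $1-y/N$, in which cache $j$ holds a string of size $M-v_j$ and the broadcast has size $R$.
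\end{lem}
\begin{IEEEproof}
The first $\lfloor v_jF\rfloor$ bits of the caches $j\in[C]$ jointly take some fixed value on a set $\mathcal{F}$ of at least $2^{(N-y)F}$ libraries. Apply Lemma \ref{Lem:Dense} to $\mathcal{F}$. Given files of lengths $\ell_1,\ldots,\ell_N$, the server picks $\mathbf{w}\in\mathcal{F}$ such that $h_i(w_i)$ is the $i$th file, and runs the scheme on $\mathbf{w}$. The fixed bits are part of the code and need not be stored. User $k$ decodes $w_{d_k}$ and applies $h_{d_k}$.

Use $N$ copies of this scheme, shifting the roles of the files cyclically. Every file then has $\sum_i\ell_i\geq(N-y)F-O(\log F)$ bits. Taking $NF$ as the new unit gives the stated sizes.
\end{IEEEproof}

Now let $M>M_0$, and put
\begin{equation*}
m=\frac{1}{7\xi},\qquad\beta=\frac{70(1+m)R}{N}.
\end{equation*}
Both $\xi$ and $\xi^2$ are at least $M_0/(M-M_0)$. In particular, $(1+m)M_0\leq M$.

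\subsubsection{Case 1 ($\beta\geq1$)}
Here $N\leq70(1+m)R$, and \eqref{Basic} gives
\begin{equation*}
R_s^*(M)\leq N\xi^2\leq(10\xi+70\xi^2)R,
\end{equation*}
which is within the claimed bound.

\subsubsection{Case 2 ($\beta<1$)}
Here $2(1+m)R<N$. Let $n$, $p$ and $B$ be as in Lemma \ref{Lem:Relay}.

\textit{a) Placement Phase:} Since $|B|<N$, \eqref{Density} gives $|S|\leq M_0|\mathcal{L}(S)|$ for all $S\subseteq B$. Take numbers $b_{kj}$, $k\in B$, satisfying \eqref{Hall} with $\Delta=M_0$. Reserve space $(1+m)b_{kj}$ in cache $j$ for user $k$. The pieces reserved for $k$ form a \emph{private node} of size $1+m$ that $k$ can read. The space $v_j$ reserved in cache $j$ is at most $(1+m)M_0\leq M$, and
\begin{equation*}
y=\sum_jv_j=(1+m)|B|\leq2(1+m)R<N.
\end{equation*}
By Lemma \ref{Lem:Evict}, the remaining space supports an insecure scheme for files of size $\theta=1-y/N$ with broadcasts of size $R$. We will run this scheme on masked files.

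The seed is built as follows. Put $c=\frac85\min\{1,R\}$. For every map $\pi:[N]\to[n]$ and every $u\in[n]$, generate an independent uniform piece $\sigma_{\pi,u}$ of $\lceil cF/n^N\rceil$ bits. The seed $\sigma$ consists of all the pieces, so its size is
\begin{equation*}
s=cn\leq3.2R.
\end{equation*}
Let $\sigma_i=(\sigma_{\pi,\pi(i)})_\pi$. For nonempty $D\subseteq[N]$, the part of the seed covered by $(\sigma_i)_{i\in D}$ has size at least $c$ times the average of $|\pi(D)|$ over $\pi$. This is
\begin{align*}
cn\left(1-\left(1-\tfrac1n\right)^{|D|}\right)&\geq c\left(1-e^{-1}\right)\min\{|D|,n\}\\
&\geq\min\{|D|,R\}.
\end{align*}
The first inequality holds because the left side is concave and nondecreasing in $|D|$. The second uses $\frac85(1-e^{-1})>1$. So \eqref{Expansion} holds, and the server places the masked files of Lemma \ref{Lem:Mask}.

Finally, the server performs the placement of Lemma \ref{Lem:Multicast} twice, with the seeds as strings and with independent keys.
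\begin{itemize}
\item The first uses the private nodes and function values of size 1. It fits in the reserved space, and is omitted if $B=\emptyset$.
\item The second uses the $C$ caches as nodes and function values of size $7cpM/N$. Since $cp\leq9.6R$, it takes additional memory at most $68(1+m)RM/N$.
\end{itemize}
The memory used in each cache is at most
\begin{equation}
\label{Overhead}
\left(1+\frac{68(1+m)R}{N}\right)M\leq(\theta+\beta)M.
\end{equation}

\textit{b) Delivery Phase:} The server sends $Y^{\mathbf{d}}$, and user $k$ decodes $\widetilde W_{d_k}$. Each user $k\in B$ receives $G_{d_k}(\sigma_{d_k})$ through the first application of Lemma \ref{Lem:Multicast}.

For the other users and each map $\pi$, take the relay code of Lemma \ref{Lem:Relay} for the labelling $k\mapsto\pi(d_k)$. Apply it to the messages $\sigma_{\pi,1},\ldots,\sigma_{\pi,n}$. Let $\tau_j(\sigma)$ be the concatenation over $\pi$ of the $j$th outputs, which has size at most $7cpM/N$. These values are delivered by the second application of Lemma \ref{Lem:Multicast}. User $k\notin B$ thereby learns $\sigma_{\pi,\pi(d_k)}$ for every $\pi$, that is, $\sigma_{d_k}$.

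Every user can now remove its mask. The total broadcast has size at most
\begin{equation}
\label{FirstRate}
R+\frac{2s}{m}\leq\left(1+\frac{6.4}{m}\right)R.
\end{equation}

\textit{c) Memory Sharing:} Put $\gamma=(M-M_0)/(2M)$. By \eqref{Basic}, the rate $2NM_0/(M-M_0)$ is securely achievable at memory $(1-\gamma)M$. Append to every file a second part of size $\beta/\gamma$, and serve it by that scheme. By \eqref{Overhead}, the total memory is at most
\begin{equation*}
(\theta+\beta)M+\frac\beta\gamma(1-\gamma)M=\left(\theta+\frac\beta\gamma\right)M.
\end{equation*}
The files now have size $\theta+\beta/\gamma\geq\theta+\beta\geq1$. After normalizing by this size, the memory is at most $M$. By \eqref{FirstRate}, the rate is at most
\begin{align*}
&\left(1+\frac{6.4}{m}\right)R+\frac\beta\gamma\cdot\frac{2NM_0}{M-M_0}\\
&\qquad=\left(1+\frac{6.4}{m}+280(1+m)\xi^2\right)R\\
&\qquad=\left(1+84.8\xi+280\xi^2\right)R.
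\end{align*}

\noindent\textit{Proof of Secure Delivery}

In either scheme, fix $\mathbf{d}$ and condition on $\mathbf{W}=\mathbf{w}$. By Lemma \ref{Lem:Mask}, the string $Y^{\mathbf{d}}$ of each segment is uniform. These strings are independent, because the segments use independent randomness. Every other part of the broadcast comes from Lemma \ref{Lem:Multicast}, including the part that uses \eqref{Basic}. It is encrypted by a one-time pad that is independent of the seeds and appears nowhere else in the broadcast. Hence the whole broadcast is uniform for every $\mathbf{w}$, and $I(X^{\mathbf{d}};\mathbf{W})=0$. Theorems \ref{Thm:Main} and \ref{Thm:Additive} follow.\hfill$\blacksquare$

\section{Conclusion}
We have shown that the low cost of secure delivery, observed for specific schemes in \cite{STC,NaR}, is a property of the optimal trade-off of every multi-access network once $M$ is large compared with $M_0$. The result does not determine either trade-off. The construction uses random maps and very long files, and we have not optimized its constants.

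For small $M_0/M$, the worst-case relative cost of security lies between the orders $M_0/M$ and $\sqrt{M_0/M}$. Near the threshold, it lies between the orders $M/(M-M_0)$ and $(M/(M-M_0))^2$. The correct exponents remain open.

\appendices
\section{Proof of Lemma \ref{Lem:Mask}}
\label{appA}
The first step below is a random-coding argument of the soft-covering type \cite{HaV}. The other two steps turn its conclusion into perfect secrecy.

Let $\ell=\min\{\lfloor RF\rfloor,Nf\}$. For each $\mathbf{d}$, the broadcast partitions the $2^{Nf}$ libraries into at most $2^\ell$ classes. Split each class into as few parts of at most $2^{Nf-\ell}$ elements as possible. This gives at most $2^{\ell+1}$ parts. So there is a map $\psi_{\mathbf{d}}:(\mathbb{F}_2^f)^N\to\mathbb{F}_2^{\ell+1}$ that determines the broadcast and takes each value at most $2^{Nf-\ell}$ times. Let $Q_{\mathbf{d},\mathbf{w}}$ be the distribution of $\psi_{\mathbf{d}}(\widetilde{\mathbf{W}})$ given $\mathbf{W}=\mathbf{w}$.

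\textit{1) No value is likely.} Choose $G_1,\ldots,G_N$ as independent, uniformly random maps. Fix $\mathbf{d},\mathbf{w},x$ and an integer $t\geq1$. Then $\mathbb{E}[Q_{\mathbf{d},\mathbf{w}}(x)^t]$ is the probability that $t$ independent seeds all produce $x$.

Reveal these seeds one at a time, together with their masks. For the current seed $\sigma$, let $D$ be the set of indices $i$ for which $\sigma_i$ equals the corresponding restriction of an earlier seed. For a given set $D$, there are at most $t^{|D|}$ ways to choose the earlier seeds that are matched. Each choice fixes all the bits covered by $(\sigma_i)_{i\in D}$. By \eqref{Expansion}, this set $D$ occurs with conditional probability at most
\begin{equation*}
t^{|D|}\,2^{-\min\{|D|f,\ell\}}.
\end{equation*}
Given the current seed and the past, the masks with $i\notin D$ are independent and uniform. So the current seed produces $x$ with probability at most
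\begin{equation*}
\min\left\{1,\frac{2^{Nf-\ell}}{2^{(N-|D|)f}}\right\}=2^{\min\{|D|f,\ell\}-\ell}.
\end{equation*}
Multiplying and summing over $D$ gives $(1+t)^N2^{-\ell}$ for each seed. Therefore,
\begin{equation*}
\mathbb{E}\big[Q_{\mathbf{d},\mathbf{w}}(x)^t\big]\leq\big((1+t)^N2^{-\ell}\big)^t.
\end{equation*}
Choose $t=O(F)$ with $2^t>N^K2^{Nf+\ell+1}$, and put $\Gamma=2(1+t)^N$. By Markov's inequality and the union bound, the maps $G_i$ can be fixed so that
\begin{equation}
\label{Flat}
Q_{\mathbf{d},\mathbf{w}}(x)\leq\Gamma2^{-\ell}\quad\text{for all }\mathbf{d},\mathbf{w},x.
\end{equation}
Note that $\Gamma$ is polynomial in $F$.

\textit{2) A nearly uniform hash.} Put $q=\lceil\sqrt F\rceil$. If $\ell<2q$, encrypt $\psi_{\mathbf{d}}(\widetilde{\mathbf{W}})$ with a one-time pad of $\ell+1=o(F)$ bits, and we are done. Otherwise, put $a=\lfloor\ell/q\rfloor-1$ and $\epsilon=1/(2a+1)$. Then $1\leq a=O(\sqrt F)$ and $q\leq\ell-aq<2q$.

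Choose $h:\mathbb{F}_2^{\ell+1}\to(\mathbb{F}_2^q)^a$ uniformly at random. Let $Q$ be one of the distributions $Q_{\mathbf{d},\mathbf{w}}$, or the uniform distribution on $\mathbb{F}_2^{\ell+1}$. By \eqref{Flat}, for each $z$ the quantity $2^{aq}Q(h^{-1}(z))$ is a sum of independent terms in $[0,\Gamma2^{-q}]$, and its mean is 1. By the Chernoff bound, it differs from 1 by more than $\epsilon$ with probability at most $2\exp(-\epsilon^22^q/(3\Gamma))$. The exponent grows faster than any polynomial in $F$, while there are only $2^{O(F)}$ pairs $(Q,z)$. For large $F$, we can therefore fix $h$ so that
\begin{equation}
\label{NearUniform}
\left|2^{aq}Q(h^{-1}(z))-1\right|\leq\epsilon\quad\text{for all }Q,z.
\end{equation}
Taking $Q$ uniform shows that $|h^{-1}(z)|\leq2^{2q+1}$ for all $z$.

\textit{3) Exact uniformity.} The server knows $\mathbf{d}$ and $\mathbf{w}$, and hence the function $\phi_0(z)=2^{aq}Q_{\mathbf{d},\mathbf{w}}(h^{-1}(z))$. Regard $z$ as $a$ blocks of $q$ bits. Let $\phi_i$ be the average of $\phi_0$ over the first $i$ blocks, so that $\phi_a\equiv1$. By \eqref{NearUniform}, every $\phi_i$ takes values in $[1-\epsilon,1+\epsilon]$.

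The server computes $x=\psi_{\mathbf{d}}(\widetilde{\mathbf{W}})$ and $z=h(x)$. It selects at most one block, choosing block $i\in[a]$ with probability
\begin{equation*}
\frac{\phi_{i-1}(z)-(1-\epsilon)}{\phi_0(z)}.
\end{equation*}
These numbers are nonnegative, and their sum is at most $2a\epsilon/(1-\epsilon)=1$. The selected block, if any, is replaced by fresh uniform bits. Call the result $z'$. Its density with respect to the uniform distribution is
\begin{equation*}
\phi_0-\sum_{i=1}^a(\phi_{i-1}-1+\epsilon)+\sum_{i=1}^a(\phi_i-1+\epsilon)=\phi_a\equiv1.
\end{equation*}
Thus $z'$ is exactly uniform for every $\mathbf{d}$ and $\mathbf{w}$.

Let $Y^{\mathbf{d}}$ consist of $z'$ and a fixed-length record encrypted with the short key as a one-time pad. The record lists the selected block (or none), its old value, and the position of $x$ in $h^{-1}(z)$. It has $O(\sqrt F)$ bits. The string $Y^{\mathbf{d}}$ is uniform, and a holder of the key recovers $z$, then $x$, and then the original broadcast.\hfill$\blacksquare$

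\section{Proof of Lemma \ref{Lem:Relay}}
\label{appB}
If $p>N/7$, take $B=\emptyset$. Since $n\leq N$ and $M_0<M<7pM/N$, Proposition \ref{Prop:Threshold} gives the required codes. Assume from now on that $p\leq N/7$.

\textit{1) A scheme for $p$ files.} Let $g=\lfloor N/p\rfloor\geq7$. Form $p$ long files from $g$ original files each, and set the remaining files to zero. Running the delivery phase $g$ times gives an insecure scheme for $p$ files, with rate $R$ and memory
\begin{equation}
\label{SmallMemory}
\Delta=\frac Mg\leq\frac{8pM}{7N}.
\end{equation}
Letting the users in $S$ request distinct files in this scheme gives the cut-set bound
\begin{equation}
\label{CutSet}
|S|\leq\Delta|\mathcal{L}(S)|+R\quad\text{whenever }|S|\leq p.
\end{equation}

\textit{2) The set $B$.} Let $B$ be a largest set of users satisfying $|B|\leq p$ and $|B|\geq2\Delta|\mathcal{L}(B)|$. It may be empty. By \eqref{CutSet}, $|B|\leq|B|/2+R$, so $|B|\leq2R$.

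Let $S$ be a nonempty set of at most $4R$ users outside $B$. Then $|B\cup S|\leq p$ by \eqref{np}, and the maximality of $B$ gives
\begin{equation*}
|B|+|S|<2\Delta|\mathcal{L}(B\cup S)|\leq|B|+2\Delta|\mathcal{L}(S)|.
\end{equation*}
Hence $|S|\leq2\Delta|\mathcal{L}(S)|$. Routing according to \eqref{Hall} yields the following.
\begin{itemize}
\item[(A)] Any set of at most $4R$ users outside $B$ can be sent separate messages of size 1 through the caches, with load $2\Delta$ and no broadcast.
\end{itemize}

\textit{3) Messages for groups.} Take at most $p$ disjoint groups of users. In the scheme for $p$ files, let group $i$ request file $i$, and let all other users request file 1. The broadcast takes some fixed value on a set $\mathcal{F}$ of at least $2^{(p-R)F}$ libraries. Apply Lemma \ref{Lem:Dense} to $\mathcal{F}$ and put $r_i=\ell_i/F$.

Given messages of sizes $r_1,\ldots,r_p$, choose $\mathbf{w}\in\mathcal{F}$ such that $h_i(w_i)$ is the $i$th message, and fill the caches from $\mathbf{w}$. The broadcast is known in advance, so group $i$ decodes $w_i$ from its caches alone. This yields the following.
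\begin{itemize}
\item[(B)] Any family of at most $p$ disjoint groups can be sent separate messages of some sizes $r_i\leq1$, with load $\Delta$ and no broadcast, where $\sum_i(1-r_i)\leq R+o(1)$.
\end{itemize}

\textit{4) Serving a weighted half of the users.} Some groups in (B) may receive nothing, so we will average over groupings. Fix a labelling $\lambda:[K]\setminus B\to[n]$ and a probability vector $\omega$ on $[K]\setminus B$. Call user $k$ heavy if $\omega_k>1/(4R)$. There are fewer than $4R$ heavy users, and we serve them by (A).

Pack the other users into groups, separately for each label. Add users to a group until its weight reaches $1/(4R)$, and then start a new group. Each group has weight less than $1/(2R)$. At most $\lfloor4R\rfloor$ groups are completed, and each label leaves at most one incomplete group. So there are at most $n+\lfloor4R\rfloor\leq p$ groups, and we serve them by (B).

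Call this combination of (A) and (B) a \emph{round}. It has load $3\Delta$, and each of its messages goes to users with a common label. If user $k$ receives a message of size $\rho_k$, then
\begin{equation}
\label{Half}
\sum_k\omega_k\rho_k\geq1-\frac{1}{2R}\sum_i(1-r_i)\geq\frac12-o(1),
\end{equation}
uniformly in $\omega$.

\textit{5) Serving every user.} Fix one round for each choice of heavy set and groups. There are finitely many choices. By \eqref{Half} and the minimax theorem, some mixture of rounds gives \emph{every} user outside $B$ an average message size of at least $\frac12-o(1)$.

Approximate this mixture by rational weights and realize it by concatenating rounds. Repeat the result often enough that every message is a sequence of symbols from a large field of characteristic two. For each label, encode the message of that label with an MDS code whose dimension is the least number of symbols received by any user outside $B$. Fill all the symbol positions addressed to users of this label with distinct coordinates of the codeword. Every user outside $B$ then recovers its message.

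By \eqref{SmallMemory}, the load per unit of message size is
\begin{equation*}
6\Delta+o(1)\leq\frac{48pM}{7N}+o(1)<\frac{7pM}{N}
\end{equation*}
for large $F$. The set $B$ was chosen independently of $\lambda$, as required.\hfill$\blacksquare$

\section{Proof of Proposition \ref{Prop:Lower}}
\label{appC}
Let $K<N$ users share a single cache with content $Z$, and let $K<M<N$. By \eqref{Density}, $M_0=K$. Storing a fraction $M/N$ of every file gives $R^*(M)\leq K(N-M)/N$. Also $R^*(M)>0$, since the cache and $N$ broadcasts determine the library.

For a secure scheme, we use a variant of the cut-set argument of \cite{STC}. Let $D\subseteq[N]$ have $K$ elements, and let $X$ be the broadcast for a demand that lists $D$. By \eqref{Decodability}, $H(W_D|Z)=I(W_D;X|Z)\leq RF$. By \eqref{Security}, we also have
\begin{equation*}
H(W_D|Z)\leq I(\mathbf{W},Z;X)=I(Z;X|\mathbf{W})\leq H(Z|\mathbf{W}).
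\end{equation*}
Put $rF=\max_DH(W_D|Z)$. By Han's inequality, the average of $H(W_D|Z)$ over $D$ is at least $\frac KNH(\mathbf{W}|Z)$. Therefore,
\begin{align*}
\frac NK\,rF\geq H(\mathbf{W}|Z)&=NF-H(Z)+H(Z|\mathbf{W})\\
&\geq(N-M+r)F.
\end{align*}
So $R\geq r\geq K(N-M)/(N-K)$, and
\begin{equation*}
\frac{R_s^*(M)}{R^*(M)}\geq\frac{N}{N-K}.
\end{equation*}
Take $M=K/\eta$, and let $K/N$ approach $\eta$ from below. The right side tends to $1/(1-\eta)$.\hfill$\blacksquare$

\end{document}
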